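# The Price of Transparency in ℓ-Diverse Generalization over a Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal ℓ-diverse table can betray sensitive values to an adversary who knows that it is optimal. We ask how much utility must be given up to prevent this. We consider generalization along a hierarchy, with diversity measured by the largest frequency in a block. The adversary has an exchangeable prior and knows the algorithm, the non-sensitive attributes and the members of each block. Let $\kappa=(e-1)/(e-2)\approx2.392$. For every $\varepsilon>0$ and all sufficiently large $L$, we give an expected polynomial-time algorithm for $L$-diverse inputs that keeps the adversary's belief in any individual's value at most $(\kappa+\varepsilon)/L$, on every output. On every such input, its expected loss is $O_\varepsilon(L)$ times that of the optimal $L$-diverse local recoding, whatever the size of the table and of the hierarchy. No algorithm with a finite approximation ratio can lower the constant $\kappa$. For beliefs $O(1/L)$, the ratio $\Theta(L)$ is best possible among algorithms that, like ours, serve all loss functions on the hierarchy at once. With $d$ attributes, each with its own hierarchy, we obtain ratio $O_\varepsilon(dL)$.

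**Key words:** Data dissemination, ℓ-diversity, minimality attack, transparent anonymization, approximation algorithms

## 1 Introduction

A publisher of personal data usually fixes a privacy requirement and releases the most useful generalized table that meets it. Fang and Chang [5] and Wong et al. [12] showed that this can defeat the requirement, because the adversary learns that every more useful table was rejected. Fang and Chang ended by asking whether some choice of utility function and privacy requirement makes the approach secure. Behind this lies a quantitative question: how close to the optimum can a publisher come when the algorithm is public?

Consider a hospital with $L$ patients from postal code 13021 and $2L$ patients from 13022. It requires that no illness account for more than a fraction $1/L$ of a block. It drops the last digit only when necessary, and it releases Table 1.

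Table 1. An optimal $L$-diverse global recoding.

| Postal code | Illness | Number of tuples |
|---|---|---|
| 1302* | Cancer | 2 |
| 1302* | $3L-2$ other illnesses | 1 each |

The digit would have been kept unless both cancer patients lived in 13021. The adversary's belief that a given patient from 13021 has cancer is therefore $2/L$. For $L=2$ this is total disclosure. For large $L$, however, the promised bound is missed only by a constant factor. This suggests protecting at level $\ell$ while competing with the optimal $L$-diverse table, where $L$ is a constant multiple of $\ell$.

We show that this can be done for generalization along a hierarchy, and we determine the multiple. The adversary is assumed to have an exchangeable prior and to know who belongs to each block. Call the largest belief that the adversary can reach the *risk* of the algorithm, and let

$$\kappa=\frac{e-1}{e-2}.$$

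1. If all tuples with the same attribute value must be generalized alike (global recoding), an exactly optimal $L$-diverse table can be published with risk at most $\kappa/L$ (Theorem 1).
2. Our main result allows arbitrary partitions (local recoding), whose optimum can be far better. For large $L$, we achieve risk $(\kappa+\varepsilon)/L$ with expected loss $O_\varepsilon(L)$ times the optimum, on every $L$-diverse input (Theorem 4). The optimum we compete with need not be secure. The ratio becomes $O_\varepsilon(dL)$ for $d$ attributes, and $O_\varepsilon(L\log n)$ for $n$ tuples in any metric space (Corollary 7).
3. Every algorithm with a finite ratio has risk at least $(\kappa-o(1))/L$ (Theorem 8). At risk $O(1/L)$, a ratio $\Omega(L)$ is forced by either of two properties of our algorithm: it serves all loss functions on the hierarchy at once, and it stays safe when a coarser diverse table is also known (Theorem 9).

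Thus, for large $\ell$, a secure ℓ-diverse table can compete with the optimal $L$-diverse table when $L/\ell\ge\kappa+\varepsilon$, and cannot when $L/\ell\le\kappa-\varepsilon$.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4.1 formulates leakage, Sections 4.2 and 4.3 treat global and local recoding, and Section 4.4 proves the lower bounds. Section 5 concludes.

## 2 Related Work

Machanavajjhala et al. [10] introduced ℓ-diversity. Xiao, Yi and Tao [15] proved that minimizing the number of suppressed entries is NP-hard, and gave an $(\ell d)$-approximation for $d$ attributes. Their guarantee is against the optimal ℓ-diverse table, and does not address adversaries who know the algorithm. Corollary 7 has a ratio of the same order and withstands such adversaries, at the cost of a constant factor in the diversity of the benchmark.

Leakage through optimality was exhibited in [5, 12]. Cohen [1] later used minimality to recover generalized attributes, in a setting where these attributes are themselves secret. Defenses were proposed by Zhang, Jajodia and Brodsky [16], by Liu, Wang and Zhang [9], and by Jin, Zhang and Das [6]. Xiao, Tao and Koudas [14] defined *transparent ℓ-diversity*, which is the privacy goal adopted here. They gave three efficient algorithms and evaluated their utility by experiment. One of their sufficient conditions is that permuting sensitive values within the published blocks does not change the output, an idea akin to simulatable auditing [7]. Section 4.4 shows that this condition rules out every finite ratio.

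The closest analysis is by Cormode et al. [2], who showed for certain algorithms that the minimality attack raises beliefs by only a small constant factor. The observation that this leakage can be bounded is theirs, and Theorem 1 is a sharp form of it for optimal global recoding. To our knowledge, no earlier secure algorithm has an approximation guarantee against the unrestricted optimal local recoding.

Our proofs use the standard combinatorial method of switchings. Hiding a data-dependent parameter by a slowly varying distribution is in the spirit of differential privacy [3]. The extension to metric spaces uses the random hierarchies of [4, 11].

## 3 Background and Notations

Let $V$ be a set of $n$ individuals whose non-sensitive attributes are public. Individual $i$ has a sensitive value $x_i$. For $X\subseteq V$, let $n_a(X)$ be the number of members of $X$ with value $a$. The vector $(n_a(X))_a$ is the *histogram* of $X$, and $k(X)=\max_a n_a(X)$.

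### 3.1 Generalization

A *hierarchy* is a rooted tree whose leaves are the individuals. For postal codes, the individuals living in 13021 are the children of a node 13021, whose parent is 1302*, and so on. We write $V(v)$ for the set of individuals below a node $v$, and $\mathrm{top}(X)$ for the lowest common ancestor of $X$.

A *generalized table* consists of a partition of $V$ into *blocks*, together with the histogram of each block. The members of a block $G$ receive the generalized value $\mathrm{top}(G)$. In *local recoding* every partition is allowed. In *global recoding* the partition must be a *cut*, meaning that every block has the form $V(v)$.

### 3.2 ℓ-diversity

A set $X$ is *$q$-bounded* if $k(X)\le q|X|$. It is *ℓ-diverse* if it is $(1/\ell)$-bounded, and a partition is ℓ-diverse if all its blocks are. This is the version used in [14, 15]. It implies both ℓ-anonymity and the entropy ℓ-diversity used in [5]. A disjoint union of $q$-bounded sets is $q$-bounded.

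### 3.3 Utility Function

A *penalty* is a function $h\ge0$ on the nodes that does not decrease towards the root. The number of *'s in a generalized value is an example. The *loss* of a partition $\Pi$ is

$$\mathrm{loss}(\Pi)=\sum_{G\in\Pi}|G|\,h(\mathrm{top}(G)).$$

Refining a partition never increases its loss.

### 3.4 Optimal Generalized Table

Throughout, $L\ge2$ is an integer and $V$ is assumed to be $L$-diverse, since otherwise no $L$-diverse partition exists. Let $\mathrm{OPT}_L(x)$ be the least loss of an $L$-diverse local recoding. An algorithm has *ratio* $\alpha$ if its expected loss is at most $\alpha\,\mathrm{OPT}_L(x)$ for every hierarchy, penalty and input $x$. The expectation is over the algorithm's coins only.

## 4 Bounding the Information Leakage

### 4.1 Formulation of Leakage

The adversary knows $V$, the hierarchy, the penalty and the algorithm. The prior on $x$ is exchangeable, that is, invariant under permutations of $V$. This includes the uniform prior of [14] and every i.i.d. prior. Every output reveals the histogram of $V$, so we may fix that histogram and take $x$ to be a uniformly random assignment having it.

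Following [5], the *enhanced belief* that $i$ has value $a$ is

$$\gamma_{i,a}=\Pr[x_i=a\mid\text{output}].$$

The *risk* of an algorithm is the supremum of $\gamma_{i,a}$ over all instances, all outputs of positive probability, and all $i$ and $a$. Risk at most $1/\ell$ is transparent ℓ-diversity [14] for a known population. The average of $\gamma_{i,a}$ over a block $G$ is $n_a(G)/|G|$. Hence an algorithm of risk at most $q$ publishes only $q$-bounded blocks.

The adversary may also hold regional statistics. A *side table* is a fixed cut together with a histogram for each of its sets, all of them $L$-diverse. The *strong risk* is defined like the risk, except that we also condition on $x$ agreeing with a side table, and take the supremum over side tables. The trivial cut $\{V\}$ shows that the strong risk is at least the risk.

**Remark.** We let the adversary see the members of each block, as is natural for releases in the style of [13]. This only strengthens our upper bounds. The lower bounds of Theorem 9 rely on it.

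### 4.2 Results for Global Recoding

Start from the root, and replace a node by its children whenever all of them are $L$-diverse. We call the result the *finest cut*.

**THEOREM 1** *The finest cut minimizes the loss among $L$-diverse global recodings, for every penalty. Publishing it has strong risk at most $\kappa/L$.*

**Proof:** We begin with two lemmas, which are used again in Section 4.3.

**LEMMA 2** *Let $\lambda\ge1$, and let $K$ be a bounded random variable with values in $\{0,1,2,\dots\}$. Suppose that*

$$(t+1)\Pr[K=t+1]\le\lambda\Pr[K=t]\tag{1}$$

*for every integer $t>\lambda$. Then $\mathbf EK\le\kappa\lambda$.*

Let $j=\lfloor\lambda\rfloor+1\ge2$. We may assume $\Pr[K\ge j]>0$. Let $N$ be Poisson with mean $\lambda$. By (1), the quotient $\Pr[K=t]/\Pr[N=t]$ is non-increasing for $t\ge j$. Therefore

$$\mathbf EK\le\mathbf E[K\mid K\ge j]\le\mathbf E[N\mid N\ge j]=\lambda\left(1+\frac{\Pr[N=j-1]}{\Pr[N\ge j]}\right).$$

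For $r\ge0$ we have $\lambda/(j+r)\ge(j-1)/(j+r)\ge1/(2+r)$, so

$$\frac{\Pr[N\ge j]}{\Pr[N=j-1]}=\sum_{s\ge1}\prod_{r=0}^{s-1}\frac{\lambda}{j+r}\ge\sum_{s\ge1}\frac1{(s+1)!}=e-2.$$

Since $1+1/(e-2)=\kappa$, Lemma 2 follows.

**LEMMA 3** *Let $q<1$, and let the values on $W$ be uniformly arranged with a fixed $q$-bounded histogram. Let $Z\subseteq W$. Suppose an event $\mathcal F$ of positive probability is invariant under permutations within $Z$, and occurs whenever $Z$ is not $q$-bounded. Then $\Pr[x_i=a\mid\mathcal F]\le\kappa q$ for all $i\in Z$ and all $a$.*

Put $m=|Z|$, $\lambda=qm$, $K=n_a(Z)$ and $N=n_a(W)$. If $\lambda<1$, then $Z$ is never $q$-bounded, so $\mathcal F$ is certain and the probability is at most $q$.

Suppose $\lambda\ge1$. Before conditioning, $K$ is hypergeometric, and

$$(t+1)\,(|W|-m-N+t+1)\Pr[K=t+1]=(m-t)(N-t)\Pr[K=t].$$

For $\lambda<t<\min(m,N)$ we have $m-t\le(1-q)m$ and $N-t\le q(|W|-m)$. The second factor on the left thus exceeds $(1-q)(|W|-m)$, which gives (1). For $t\ge\min(m,N)$, (1) is trivial.

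When $t>\lambda$, both events in (1) lie inside $\mathcal F$, so (1) survives the conditioning. By symmetry and Lemma 2, the probability in question is $\mathbf E[K\mid\mathcal F]/m\le\kappa q$. This proves Lemma 3.

We return to the theorem. If a node lies strictly above an $L$-diverse cut, each of its children is a union of sets of that cut, so the node is split. The finest cut therefore refines every $L$-diverse cut. It follows that it is optimal, and that the output determines any side table agreeing with $x$.

An assignment produces a given output exactly when it has the published histograms and every node where the process stopped has a child that is not $L$-diverse. These conditions concern the blocks separately. Apply Lemma 3 with $q=1/L$, taking $W$ to be the block of $i$ and $Z$ the child containing $i$. □

### 4.3 Results for Local Recoding

**Example.** Let the root have two children $Z$ and $P$, both of penalty 0. All $m$ members of $Z$ have value $a$, while $P$ is huge and its values are distinct and different from $a$. Global recoding merges $Z$ with all of $P$, although $(L-1)m$ partners from $P$ would suffice. So the finest cut has no finite ratio. Yet an algorithm that takes the fewest possible partners reveals, by the size of the block, that every copy of $a$ came from $Z$.

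We will draw the number of partners from a heavy-tailed distribution. A large block can then also arise from a set $Z$ that only just fails to be diverse, and the prior favors this explanation. A second difficulty is that removing partners can spoil other parts of the table, which then need partners of their own. We show that this cascade dies out.

**General Result.**

**THEOREM 4** *For every $0<\varepsilon\le1$ there are constants $L_0$ and $C_\varepsilon$ such that, for every $L\ge L_0$, there is a randomized algorithm with the following properties on $L$-diverse inputs over any hierarchy.*

1. *Its strong risk is at most $(\kappa+\varepsilon)/L$.*
2. *It does not read the penalty. For every penalty and every input $x$, its expected loss is at most $C_\varepsilon L\cdot\mathrm{OPT}_L(x)$.*
3. *Every output refines the finest cut.*
4. *It uses an expected $O(n^2)$ arithmetic operations and random draws.*

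For any $\ell$, taking $L=\max\{L_0,\lceil(\kappa+\varepsilon)\ell\rceil\}$ gives risk at most $1/\ell$.

**Proof:** Constants in $O(\cdot)$ depend only on $\varepsilon$. Put

$$\delta=\frac\varepsilon{50},\qquad\theta=\frac{1+5\delta}L,\qquad p=\frac{1+2\delta}{1-3\delta}\,\theta,\qquad q=\frac p{1-6\delta}.$$

Since $\delta\le1/50$, we have $q\le(1+20\delta)/L$, and so $\kappa q\le(\kappa+\varepsilon)/L$. We take $L_0$ large enough that $p\le\delta$.

We may assume that the hierarchy is binary. Delete nodes with one child, and replace a node with more than two children by a binary tree of nodes with the same penalty. This changes no loss, and every cut remains a cut.

**The algorithm.** Call $\mathrm{Gen}(V,0)$. A call $\mathrm{Gen}(W,\sigma)$ executes the first of the following steps that applies. In steps 2–4, $Z$ and $P$ are the parts of $W$ below the two children of $\mathrm{top}(W)$, with $|Z|\le|P|$ and ties broken by a fixed rule.

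1. If $W$ is not $\theta$-bounded, publish $W$ as a block.
2. If $Z$ is $\theta$-bounded, and either $P$ is $\theta$-bounded or $|Z|\le\delta|W|$, call $\mathrm{Gen}(Z,\sigma)$ and $\mathrm{Gen}(P,\sigma)$.
3. If $|Z|>\delta|W|$, publish $W$.
4. (*Repair.*) Now $|Z|\le\delta|W|$ and $Z$ is not $\theta$-bounded. Let
$$u_0=\max\{k(Z),\ \lceil4\theta|Z|/\delta+4/\delta^2\rceil\}.$$
Draw an integer $u\ge u_0$ with $\Pr[u\ge j]=(u_0/j)^2$ for integers $j\ge u_0$. Put $\mu=u/\delta$ and $\rho=\mu/(\theta|W|)$.

   (a) If $\sigma+\rho>\delta/4$, publish $W$.

   (b) Otherwise draw $S\subseteq P$ by including each member independently with probability $\rho$, conditioned on
$$n_a(Z\cup S)\le(1+2\delta)\mu\quad\text{for every }a,\tag{2}$$
$$(1-3\delta)\mu/\theta\le|S|\le2\mu/\theta.\tag{3}$$
   Publish $Z\cup S$ and call $\mathrm{Gen}(P\setminus S,\sigma+\rho)$.

We call $\rho$ the *rate* of the repair, and the members of $S$ in step 4(b) its *partners*.

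Every call receives a nonempty $p$-bounded set. Indeed, a set passed on by step 2 or 4(b) is either $\theta$-bounded, or contains at least a fraction $1-2\delta$ of the $\theta$-bounded set $W$. For step 4(b) this uses $|S|\le2\rho|W|\le\delta|W|/2$.

**LEMMA 5** *In step 4(b), let $f_a$ be the probability that the unconditioned sample satisfies (2) for the value $a$. Let $g$ be the probability of (3) given (2). Then $f_a\ge1-\delta$ and $g\ge1-\delta$. Moreover, the conditioned sample satisfies $\Pr[J\subseteq S]\le(2\rho)^{|J|}$ for every $J\subseteq P$.*

Before conditioning, the counts $B_a=n_a(S)$ are independent binomials with means $m_a=\rho\,n_a(P)\le\mu$. Condition (2) reads $B_a\le c_a$, where $c_a=\mu+2u-n_a(Z)\ge\mu+u$. By Chebyshev's inequality, a binomial of mean at most $\mu$ exceeds $\mu+u-1$ with probability at most

$$\frac{\mu}{(u-1)^2}\le\frac4{\delta u}\le\delta.$$

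This gives $f_a\ge1-\delta$. When $n_a(P)>0$, it also gives

$$\mathbf E\big[B_a\mathbf 1_{B_a\le c_a}\big]=m_a\Pr\big[\mathrm{Bin}(n_a(P)-1,\rho)+1\le c_a\big]\ge(1-\delta)m_a.$$

Given (2), the $B_a$ are still independent. Their means lie in $[(1-\delta)m_a,m_a]$, and their variances are at most $m_a/f_a\le2m_a$. Also $\sum_am_a=\rho|P|$ lies in $[(1-\delta)\mu/\theta,\mu/\theta]$. So $|S|$ has mean in $[(1-2\delta)\mu/\theta,\mu/\theta]$ and variance at most $2\mu/\theta$. By Chebyshev's inequality, (3) fails with probability at most $2\theta/(\delta^2\mu)\le\delta$.

Finally, a nonempty $J$ involves at most $|J|$ values. Independence across values gives $\Pr[J\subseteq S]\le\rho^{|J|}(1-\delta)^{-|J|}/g\le(2\rho)^{|J|}$. This proves Lemma 5.

**Running time.** There are at most $2n$ calls. We enforce (2) by redrawing the sample of each value separately, and (3) by redrawing the whole sample. By Lemma 5 this takes expected $O(n)$ operations. The integer $u$ can be generated by successive coin flips, stopping once the condition of step 4(a) is reached, which takes $O(n)$ flips. Property 4 follows.

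**Risk.** We give the adversary a *transcript*. It lists every call $(W,\sigma)$ with the histogram of $W$ and the step executed, the values $u$ and $S$ of each step 4(b), and the output. Beliefs given the output are averages of beliefs given transcripts, so it suffices to bound the latter.

Consider any $L$-diverse cut. As long as $W$ is a union of several of its sets, both $Z$ and $P$ are unions of its sets, and step 2 applies. Hence each set of the cut is the argument of some call. This proves property 3. It also shows that a transcript compatible with a side table already contains that table, so we may ignore side tables.

Fix a transcript, and consider assignments $x$ with the published histograms. These histograms determine the histogram in every call, and hence the outcome of every test in the calls that executed step 1 or 2. Up to a constant, the probability of the transcript given $x$ is a product with one factor $w$ for each block:

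- step 1: $w=1$;
- step 3: $w=\mathbf 1[Z\text{ or }P\text{ is not }\theta\text{-bounded}]$;
- step 4(a): $w=\mathbf 1[Z\text{ is not }\theta\text{-bounded}]\cdot\min\{1,(u_0/j)^2\}$, where $j$ is the least integer with $\sigma+j/(\delta\theta|W|)>\delta/4$;
- step 4(b): $w=\mathbf 1[Z\text{ is not }\theta\text{-bounded}]\cdot\mathbf 1[k(Z)\le u]\cdot u_0^2\big/\big(g\prod_af_a\big)$.

Since $n_a(P)=n_a(W)-n_a(Z)$, the number $f_a$ depends on $x$ only through $n_a(Z)$. Likewise $g$ and $u_0$ depend only on the histogram of $Z$. Each factor thus depends only on the values in its own block. Given the transcript, the blocks are independent, and the arrangement within a block has probability proportional to $w$.

For a block from step 1, all beliefs are at most $p$. For a block from step 3, they are at most $\kappa\theta$, by Lemma 3 applied to $Z$ and to $P$.

Consider a block $Z\cup S$ from step 4, where we put $S=P$ in case (a). For every $a$,

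$$n_a(Z\cup S)\le p|S|.\tag{4}$$

In case (a) this follows from $|P|\ge(1-\delta)|W|$, and in case (b) from (2) and (3). The weight $w$ is invariant under permutations within $S$, so beliefs about members of $S$ are at most $p$.

It remains to treat $Z$. Fix $a$, and put $m=|Z|$ and $K=n_a(Z)$. Let $t\ge0$ be an integer, and assume that $t>\theta m$ or $\theta m<1$. Take an arrangement with $w>0$ and $K=t+1$. A *switch* exchanges a copy of $a$ in $Z$ with a value $b\ne a$ in $S$. In case (b) we also require $n_b(Z)<u$.

We count the switches. By (4), at most $p|S|\le\delta|S|$ positions of $S$ hold $a$. In case (b), at most $m/u$ values have $n_b(Z)=u$, and by (2) they occupy at most $(m/u)\cdot2\mu=2m/\delta$ positions. This is at most $\delta|S|$, because (3) and $u\ge4\theta m/\delta$ give $|S|\ge2m/\delta^2$. So the arrangement admits at least $(t+1)(1-2\delta)|S|$ switches.

After a switch, $Z$ is still not $\theta$-bounded, by our assumption on $t$. The number $u_0\ge4/\delta^2$ falls by at most one, so $u_0^2$ keeps at least a fraction $1-\delta$ of its value. In case (b) we still have $k(Z)\le u$. Among the remaining quantities only $f_a$, $f_b$ and $g$ change, and they stay in $[1-\delta,1]$ by Lemma 5. Hence the new weight is at least $(1-\delta)^4$ times the old one.

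By (4), an arrangement with $K=t$ results from at most $m\cdot p|S|$ switches. Counting switches in both ways gives

$$(t+1)(1-2\delta)(1-\delta)^4\Pr[K=t+1]\le pm\Pr[K=t].$$

Thus (1) holds with $\lambda=qm$. If $\theta m<1$, it holds for all $t\ge0$, and summing over $t$ gives $\mathbf EK\le qm$. Otherwise $\lambda\ge\theta m\ge1$, and Lemma 2 gives $\mathbf EK\le\kappa qm$. By symmetry within $Z$, every belief is at most $\kappa q$. Property 1 follows.

**Loss.** Fix $x$ and an optimal $L$-diverse partition $\Pi^*$. Fix $s\ge0$, and call a node *high* if its penalty exceeds $s$. Ancestors of high nodes are high. Call a block $G$ high if $\mathrm{top}(G)$ is high, and let $Q$ be the union of the high blocks of $\Pi^*$.

The loss of a partition is the integral over $s$ of the number of individuals in high blocks. It therefore suffices to prove

$$\mathbf E\big[\text{number of individuals in high published blocks}\big]=O(L)\,|Q|.\tag{5}$$

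A call is *high* if $\mathrm{top}(W)$ is high. High blocks are published by high calls, and all calls leading to a high call are high.

Every high call that publishes a block has a *witness* $Y$, a set that is not $\theta$-bounded. In step 1 we take $Y=W$, in step 3 one of $Z$ and $P$, and in step 4 the set $Z$. We also associate a node $c$ with the witness. In step 1 it is $\mathrm{top}(W)$, and otherwise it is the child of $\mathrm{top}(W)$ containing $Y$. We use three facts.

- The node $c$ has a high parent. For step 1, note that the initial call never executes this step, so $c$ is not the root.
- The set $Y$ is $V(c)$ minus the partners drawn by earlier high calls. Indeed, by induction, each $W$ is $V(\mathrm{top}(W))$ minus the partners drawn by the calls leading to it.
- The sets $V(c)$ are pairwise disjoint. Calls on different branches lie in disjoint subtrees. A publishing call has a successor only in step 4(b), and that successor lies below the sibling of $c$.

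Define

$$D=\sum_{\text{witnesses}}k(Y),\qquad M=\sum_{\text{high repairs}}\rho|W|.$$

In a repair, $k(Z)>\theta|Z|$ and $k(Z)\ge1$, so $u_0=O(k(Z))$. Given the past, $\mathbf Eu\le2u_0$. Since $\rho|W|=u/(\delta\theta)$, we obtain

$$\mathbf EM=O(L)\,\mathbf ED.\tag{6}$$

Every witness has $|Y|<k(Y)/\theta\le Lk(Y)$. Steps 1 and 3 publish at most $|Y|/\delta$ individuals, and step 4(b) publishes at most $|Y|+2\rho|W|$. An individual published by a high step 4(a) belongs to the sets $W$ of high repairs whose rates sum to more than $\delta/4$. There are at most $4M/\delta$ such individuals. By (6), the left side of (5) is $O(L)\,\mathbf ED$. It remains to show that $\mathbf ED=O(|Q|)$.

Call a witness *depleted* if $|V(c)|\ge L$ and $|Y|<(1-3\delta)|V(c)|$. First consider a witness that is not depleted. Since the parent of $c$ is high, every block of $\Pi^*$ that meets both $V(c)$ and its complement is high. So $V(c)\setminus Q$ is a union of blocks of $\Pi^*$.

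If $|V(c)|<L$, this union is empty, and $k(Y)\le|Q\cap V(c)|$. Otherwise

$$(1+\delta)\frac{|V(c)|}L\le\theta(1-3\delta)|V(c)|<k(Y)\le\frac{|V(c)|}L+|Q\cap V(c)|.$$

In both cases $k(Y)\le(2/\delta)|Q\cap V(c)|$. By disjointness, these witnesses contribute at most $2|Q|/\delta$ to $D$.

**LEMMA 6** *If $L_0$ is large enough, the expected contribution of the depleted witnesses to $D$ is at most $\frac12\mathbf ED$.*

List the leaves from left to right, and divide them into consecutive segments of length $\beta=\lfloor L/2\rfloor$, the last possibly shorter. For a segment $I$, let

$$X_I=\sum|I\cap S|,\qquad\Lambda_I=\sum2\rho\,|I\cap P|,$$

where both sums range over the high calls that execute step 4(b). The rates of all such calls containing a given individual sum to at most $\delta/4$. Hence $\Lambda_I\le\delta\beta/2$. Also $\sum_I\Lambda_I\le2M$.

Run the calls sequentially. In step 4(b), given the past and $u$, Lemma 5 gives

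$$\mathbf E\,2^{|I\cap S|}=\sum_{J\subseteq I\cap P}\Pr[J\subseteq S]\le(1+2\rho)^{|I\cap P|}\le e^{2\rho|I\cap P|}.$$

Iterating over the calls yields $\mathbf E[2^{X_I}e^{-\Lambda_I}]\le1$, and therefore

$$\mathbf E\big[(2^{X_I}-1)e^{-\Lambda_I}\big]\le\mathbf E\big[1-e^{-\Lambda_I}\big]\le\mathbf E\Lambda_I.$$

Call $I$ *heavy* if $X_I\ge\delta\beta$. By Markov's inequality,

$$\Pr[I\text{ is heavy}]\le\eta\,\mathbf E\Lambda_I,\qquad\text{where }\eta=\frac{e^{\delta\beta/2}}{2^{\delta\beta}-1}.$$

The expected number of individuals in heavy segments is thus at most $2\beta\eta\,\mathbf EM$.

For a depleted witness, $V(c)$ is an interval of leaves that has lost more than $3\delta|V(c)|$ partners. It meets at most $|V(c)|/\beta+2$ segments. Those that are not heavy account for at most $\delta|V(c)|+2\delta\beta\le2\delta|V(c)|$ partners. So more than $\delta|V(c)|\ge\delta k(Y)$ members of $V(c)$ lie in heavy segments.

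By disjointness and (6), the expected contribution of depleted witnesses is at most

$$(2\beta\eta/\delta)\,\mathbf EM=O(L^2\eta)\,\mathbf ED.$$

Since $\sqrt e<2$, the number $\eta$ decreases exponentially in $L$. This proves Lemma 6.

We now have $\mathbf ED\le2|Q|/\delta+\frac12\mathbf ED$. As $D\le n$, it follows that $\mathbf ED\le4|Q|/\delta$. This gives (5) and property 2. □

**Several attributes.** The non-sensitive attributes are public, so a hierarchy built from them reveals nothing about $x$. This extends Theorem 4 to other losses, with $\mathrm{OPT}_L$ defined for the loss in question.

**COROLLARY 7** *For $\varepsilon$ and $L$ as in Theorem 4, risk at most $(\kappa+\varepsilon)/L$ can be achieved in expected polynomial time with the following ratios.*

1. *Ratio $O_\varepsilon(dL)$, if each of $d$ attributes has its own hierarchy and penalty $h_j$, and the loss is $\sum_G|G|\sum_jh_j(\mathrm{top}_j(G))$. This includes the total number of \*'s in the table.*
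2. *Ratio $O_\varepsilon(L\log n)$, if the individuals lie in a metric space and the loss is $\sum_G|G|\,\mathrm{diam}(G)$.*

**Proof:** For part 1, define the distance between distinct $i$ and $i'$ as $\max_jh_j(\mathrm{top}_j\{i,i'\})$. It satisfies the ultrametric inequality, so its balls form a hierarchy. Taking diameters as penalties gives $h(\mathrm{top}(G))=\max_jh_j(\mathrm{top}_j(G))$ for $|G|\ge2$. This is within a factor $d$ of the sum, and Theorem 4 applies.

For part 2 we use Lemma 3.1 of [11]. For every $\Delta>0$, it gives an efficiently samplable random partition into sets of diameter at most $\Delta$ with the following property. For $0<t\le\Delta/8$, the closed ball $B(i,t)$ lies within one set with probability at least $(|B(i,\Delta/8)|/|B(i,\Delta)|)^{16t/\Delta}$.

Scale the diameter of the space to 1, and draw these partitions for $\Delta=8^{-r}$, $r\ge1$. Let level $r$ of the hierarchy be the common refinement of the first $r$ partitions, with penalty $8^{-r}$. Once distinct points are separated, add a node of penalty 0 for the individuals at each point. Then $h(\mathrm{top}(G))\ge\mathrm{diam}(G)$, with equality when the diameter is 0. If $G$ has diameter $t>0$ and contains $i$, then

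$$\mathbf E\,h(\mathrm{top}(G))\le O(t)+\sum_{r\ge1:\ 8^{-r}\ge8t}8^{1-r}\cdot\frac{16t}{8^{-r}}\ln\frac{|B(i,8^{-r})|}{|B(i,8^{-r-1})|}=O(t\log n).$$

Apply Theorem 4 to this hierarchy, and use this bound on the blocks of an optimal partition. The hierarchy is independent of $x$, so the bound on the risk is preserved. □

### 4.4 Lower Bounds

We first show that $\kappa$ is the right constant in Theorems 1 and 4. Let $\kappa_L=\mathbf E[B\mid B\ge2]$, where $B$ is binomial with parameters $L$ and $1/L$. By the Poisson limit,

$$\lim_{L\to\infty}\kappa_L=\frac{1-1/e}{1-2/e}=\kappa.$$

**THEOREM 8** *Let $L\ge3$. Suppose an algorithm has zero loss whenever $\mathrm{OPT}_L(x)=0$, as every algorithm of finite ratio does. Then its risk is at least $\kappa_L/L$, even on tables with one binary non-sensitive attribute.*

**Proof:** Let the root have penalty 1 and two children of penalty 0, with $L$ and $NL$ individuals. Let $A$ be the smaller child. The value $a$ occurs $N\ge L$ times, and every other value occurs once. Put $K=n_a(A)$. As $N\to\infty$, $\mathbf E[K\mid K\ge2]$ tends to $\kappa_L$. In particular $\kappa_L\le\kappa<3$ by Lemma 3, so we may assume that the risk is below $3/L$.

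Let $\mathcal F$ be the event that the loss is positive. If $K\le1$, both children are $L$-diverse, so $\mathcal F$ does not occur. If the loss is zero, then $A$ is a union of blocks, and the average belief in $a$ over $A$ is $K/L$. Hence $K\ge3$ forces $\mathcal F$.

Thus $\mathcal F$ is obtained from $\{K\ge2\}$ by removing part of $\{K=2\}$, and

$$\mathbf E[K\mid\mathcal F]\ge\mathbf E[K\mid K\ge2].$$

The output determines $\mathcal F$, so the risk is at least $\mathbf E[K\mid\mathcal F]/L$. Let $N\to\infty$. □

**Remark.** In this instance, take an input with $K=L$ and any 2-diverse output, which must have positive loss. By permuting values within its blocks we can move every $a$ out of $A$, reaching an input with optimum 0. An algorithm with 2-diverse outputs whose output probabilities are invariant under such permutations therefore has no finite ratio, however large $L$ is. Some leakage beyond the published histograms is necessary.

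We next show that the factor $L$ in Theorem 4 cannot be improved for algorithms with its guarantees.

**THEOREM 9** *For every integer $C\ge1$ there is $c>0$ such that the following hold for all sufficiently large $L$.*

1. *An algorithm of strong risk at most $C/L$ has ratio at least $cL$.*
2. *An algorithm of risk at most $C/L$ that does not read the penalty has ratio at least $cL$.*
3. *If an algorithm of risk at most $C/L$ has loss at most $\alpha\,\mathrm{OPT}_L(x)$ on every run, then $\alpha\ge cL$. This covers all deterministic algorithms.*

**Proof:** For part 1, let the root have $r=L^2$ children, called regions. Region $j$ has children $A_j$ and $B_j$, with $2L$ and $NL+2$ individuals. The root and the regions have penalty 1, and all other nodes have penalty 0. The side table states that region $j$ contains all $N$ copies of a value $a_j$, and lists its other values, each of which occurs once in $V$. Take $x$ uniform subject to this side table. Then $K_j=n_{a_j}(A_j)$ has mean at most 2.

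To bound the optimum, remove from $A_j$ its copies of $a_j$, or all of $A_j$ if $K_j>L$. Remove from $B_j$ two individuals with unique values. What remains of each $A_j$ and $B_j$ is empty or $L$-diverse. At least $2L^2$ individuals are removed, and no value occurs more than $2L$ times among them, so they form one $L$-diverse block. Hence

$$\mathbf E\,\mathrm{OPT}_L(x)\le\sum_j\mathbf E(2K_j+2)\le6r.$$

Now run the algorithm. Let $X_j$ consist of the members of $A_j$ whose block is not contained in $A_j$. Each of them incurs penalty 1. The blocks inside $A_j$ are $(C/L)$-bounded, so they hold at most $2C$ copies of $a_j$. Since the output determines $X_j$, the bound on beliefs gives

$$\Pr[K_j>2C]\le\mathbf E\,n_{a_j}(X_j)\le\frac CL\,\mathbf E|X_j|.$$

The ratio is therefore at least $L\Pr[K_1>2C]/(6C)$. As $N\to\infty$ and then $L\to\infty$, the variable $K_1$ tends to a Poisson variable of mean 2. So the probability is bounded below by a positive constant.

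For part 2, use the same hierarchy and assume that the ratio is finite. Under the penalty that equals 1 only at the root, every input agreeing with the side table has optimum 0. On these inputs the algorithm therefore never mixes regions, whichever penalty is in force. Its output then determines the side table, so conditioning on the side table changes no belief. The argument for part 1 now applies.

For part 3, let the root have penalty 1 and children $A$ and $B$ of penalty 0, with $L$ and $L^2+CL$ individuals. The value $a$ occurs $L$ times, and all other values occur once. Take an input with $n_a(A)=L$ and any of its outputs. The blocks meeting $A$ are $(C/L)$-bounded, so for $L>C$ they all meet $B$ and have total size at least $L^2/C$.

Given this output, the expected value of $n_a(A)$ is at most $C$. So some input $x'$ with $n_a(A)\le C$ produces the same output with positive probability. For $x'$, join $A$ with $(C-1)L$ members of $B$ having unique values, and make the rest of $B$ a second block. This partition is $L$-diverse, so $\mathrm{OPT}_L(x')\le CL$. Hence $\alpha\ge L/C^2$. □

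## 5 Conclusion

For generalization over a hierarchy and an adversary with an exchangeable prior, a public algorithm can be both secure and provably useful. For large $L$, a risk of about $\kappa/L$ is necessary and sufficient for competing with the optimal $L$-diverse table. Global recoding then loses no utility against its own optimum. Local recoding loses a factor $O(L)$, and this is tight for algorithms that serve all penalties or tolerate side tables.

Theorem 9 leaves one case open. A randomized algorithm tuned to a single penalty, facing no side table, might achieve expected ratio $o(L)$. We also do not know whether the factors $d$ and $\log n$ in Corollary 7 are needed. The constants $L_0$ and $C_\varepsilon$ in our proof are large, and practical values of $\ell$ would call for a finer analysis. Finally, apart from side tables, we have not treated priors that correlate sensitive and non-sensitive attributes, such as those used by Kifer [8].
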